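# Learning Prices and Purchase Deadlines from Rational Customers: Minimax Regret $T^{6/7}$ on Fine Deadline Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer who receives an expiring offer can use the remaining time to search or to learn about the product, so the deadline changes both when she responds and whether she buys. We study a seller who learns a price and one of $L$ deadlines from $T$ customers, each solving an unknown optimal stopping problem. We assume no parametric timing model, no independence between purchase and delay, and no smoothness in the deadline. The cost of holding an offer open is bounded, and its expectation is Lipschitz in the price. For i.i.d. customers, a bounded maximum deadline, and small or zero holding costs, the minimax regret is $\min\{L^{1/3}T^{2/3},T^{6/7}\}$ up to a factor of order $\log^{1/7}(LT)$. Our algorithm exploits a revealed-preference property: more time cannot reduce the area under the demand curve above any price. For a bounded maximum deadline, it attains regret $O(T^{6/7}\log^{1/7}(N/\zeta))$ with probability $1-\zeta$ against any $N$ contextual policies, even if contexts and customers are chosen adversarially. For linear valuations, under Lipschitz and support conditions, we also obtain regret $\tilde O(T^{6/7})$ against the full contextual oracle.

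## 1. Introduction

A traveler holding a fare quote does not simply wait for it to expire. She checks other airlines, confirms her plans, and decides when she knows enough. With a different deadline, she would gather different information and might reach a different decision. Each deadline therefore has its own demand curve.

Bekci (2026) formulated the problem of learning prices and deadlines jointly and proved a regret bound of $\tilde O(T^{2/3})$. In that model, deadline effects enter through finitely many parameters, the timing links are known, and purchase and delay are conditionally independent. The accompanying lower bound has a single deadline. It leaves open how costly the deadline itself is to learn when the seller does not know how customers use their time.

We answer this question for customers who use their time optimally. Rationality may seem to give the seller little. Conversion need not be monotone or smooth in the deadline, and the best deadline can be an isolated point of the menu. Treating the $L$ deadlines as unrelated gives regret $O(L^{1/3}T^{2/3})$, which is vacuous once $L\ge T$.

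One quantity is monotone, however. A rational customer is never harmed by having more time, and her surplus is an integral of the demand curve. This reduces the dependence on $L$ to a logarithm, at the cost of a new exponent in $T$.

The exponent has a simple explanation. A profit opportunity of size $\varepsilon$ can appear and disappear while surplus rises by only $\varepsilon^2$. There is room for $\varepsilon^{-2}$ such rises, and locating each one takes $\varepsilon^{-4}$ unprofitable offers. Balancing $\varepsilon^{-6}$ against $\varepsilon T$ gives $T^{6/7}$. The main algorithmic difficulty is to avoid paying this cost separately at every price.

**Main Contributions.** Throughout, holding costs are bounded and their expectation is Lipschitz in the price. The rates below treat the maximum deadline as a constant.

1. **An upper bound without a timing model.** We obtain regret $O(T^{6/7}\log^{1/7}(N/\zeta))$ against any $N$ contextual policies, for adversarially chosen rational customers and any finite menu (Theorem 1). Bounded departures from rationality, such as urgency effects, are allowed.

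2. **A matching lower bound.** For small or zero holding costs, every policy has regret $\Omega(\min\{L^{1/3}T^{2/3},T^{6/7}\})$ on some population of i.i.d. Bayesian customers, even if it observes all response times (Theorem 2). For $L\ge T$, the expected-regret bounds agree up to constants, including the logarithm (Corollary 1).

3. **The full contextual oracle.** When contexts act by shifting valuations linearly, and Lipschitz and support conditions hold, we obtain regret $\tilde O(T^{6/7})$ against the best offer for each context (Theorem 3).

Section 2 discusses earlier work. Sections 3–5 give the model, the algorithm, and the regret bounds. Section 6 treats linear valuations, Section 7 draws implications, and Section 8 concludes. Complete proofs are in the appendix.

## 2. Literature Review

**Dynamic pricing and contextual demand learning.** The rate $T^{2/3}$ is the benchmark for pricing under an unknown demand curve (Kleinberg and Leighton 2003), including with linear valuations (Tullii et al. 2024). Bekci (2026) is the closest work, and we adopt its profit objective. Our results do not improve its rate within its own model. They determine the rate when its timing model and independence assumption are removed. Agrawal et al. (2023) obtain $\tilde O(T^{2/3})$ when the seller also designs the customer's information. Our seller does not know what information a deadline provides.

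**Price deadlines and time-limited offers.** Lippman and Mamer (2012), Armstrong and Zhou (2016), and Hu and Tang (2021) optimize expiring offers to searching agents when the primitives are known. Branco et al. (2012) model product research as optimal stopping. The identity between surplus and integrated demand is a standard envelope argument (Milgrom and Segal 2002). Its connection to the amount of information appears in Johnson and Myatt (2006) and Lu (2016). Our contribution is its consequence for learning.

**Bandits with ordered actions and delayed feedback.** Castiglioni et al. (2026) obtain regret $\tilde O(T^{3/4})$ when the trade probability is a multivariate distribution function. Zuo (2026) estimates increments along an ordered action set from two observations per round. We have one observation per round, and only an integral of demand is monotone in the deadline. Our algorithm draws on exponential weights over policies (Auer et al. 2002), algorithmic chaining (Cesa-Bianchi et al. 2017), biased estimates adapted to the current weights (Lattimore and Szepesvári 2020), and interleaved copies for delayed feedback (Weinberger and Ordentlich 2002).

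## 3. Model Formulation

**Offers and feedback.** In period $t\le T$, the seller observes a context $x_t$. She posts a price $p_t\in[0,1]$ and a deadline $\mu_t\in\mathcal M=\{m_1<\dots<m_L\}$. Deadlines are positive real numbers measured in periods, and $\bar\mu:=m_L$. By time $t+\mu_t$, the seller observes the purchase indicator $B_t$ and the time $O_t\in[0,\mu_t]$ for which the offer stayed open.

Let $\mathcal F_t$ contain $x_t$ and everything about earlier periods, including outcomes still pending. Customer $t$ is described by unknown $\mathcal F_t$-measurable functions $Q_t$ and $C_t$. Given $\mathcal F_t$ and the seller's fresh randomization, $B_t$ has mean $Q_t(p_t,\mu_t)$ and $O_t$ has mean $C_t(p_t,\mu_t)$. An adaptive adversary may therefore choose both contexts and customers.

**Profit and regret.** The holding-cost rate $h\ge0$ is known and satisfies $h\bar\mu\le1$. Expected profit is
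$$r_t(p,\mu)=pQ_t(p,\mu)-hC_t(p,\mu)\in[-1,1].$$
For a class $\Pi$ of $N$ maps from contexts to offers, define
$$\mathrm{Regret}_T(\Pi)=\max_{\pi\in\Pi}\sum_{t=1}^T\big[r_t(\pi(x_t))-r_t(p_t,\mu_t)\big].$$
The oracle regret $\mathrm{Regret}_T$ replaces $r_t(\pi(x_t))$ by $\sup_{p,\mu}r_t(p,\mu)$.

The central object is the *surplus*
$$W_t(p,\mu):=\int_p^1Q_t(y,\mu)\,dy .$$

**Assumption 1.** There is a constant $\Lambda\ge0$, which the seller need not know, such that for all $t$, $p\le p'$, and $\mu\le\mu'$:

(a) (Surplus) $W_t(p,\mu')\ge W_t(p,\mu)-\Lambda(\mu'-\mu)/\bar\mu$.

(b) (Open time) $hC_t(p,\mu')\ge hC_t(p,\mu)-\Lambda(\mu'-\mu)/\bar\mu$.

(c) (Demand) $Q_t(p',\mu)\le Q_t(p,\mu)+\Lambda(p'-p)$.

(d) (Holding cost) $h|C_t(p',\mu)-C_t(p,\mu)|\le\Lambda(p'-p)$.

Part (d) is a regularity condition and is vacuous when $h=0$. The other three parts follow from rationality.

**Rational customers.** A rational customer has a finite set of decision times containing $\mathcal M$, a filtration, and integrable adapted processes $Y_s$ and $Z_s$. None of these depends on the offer. Buying at time $s$ yields $Y_s-p$, and giving up the offer yields $Z_s$. We require $Y_s-Z_s\le1$, which bounds willingness to pay. We also require $Z$ to be a supermartingale, so that holding an offer she will never use has no value.

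Facing $(p,\mu)$, she chooses a stopping time $\tau\le\mu$ to maximize $\mathbb E\max\{Y_\tau-p,Z_\tau\}$. She buys if $Y_\tau-p\ge Z_\tau$, and the open time is $\tau$. She uses either always the earliest or always the latest optimal stopping time.

**Proposition 1.** *Every mixture of rational customers satisfies Assumption 1(a)–(c) with $\Lambda=0$.*

**Remark 1.** The definition covers three familiar cases.

- *Learning.* Take $Y_s$ to be the posterior mean valuation less accumulated waiting costs, and $Z_s$ to be minus those costs.
- *Search.* Take $Z_s$ to be the value of searching optimally without the offer.
- *An exogenous delay $d$, arbitrarily dependent on the valuation $u$.* Take $Z_s=-(s-d)^+$, let $Y_s-Z_s$ equal $-1$ before $d$ and $u$ from $d$ on, and use the latest optimal time.

A positive $\Lambda$ also admits any behavioral model with $Q_t$ and $hC_t$ Lipschitz in $(p,\mu/\bar\mu)$.

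## 4. Proposed Algorithm

Surplus-Chained Exponential Weights (SCEW) keeps a distribution $w_t$ on $\Pi$. In each period it rounds the recommended deadlines down to a small grid built from $w_t$. Rounding may destroy a policy's profit, so the policy receives a bonus that covers the possible loss. The bonus must be small on average under $w_t$ and cheap to estimate.

**Action discretization.** Let $K=2^J$. The level-$j$ intervals are the $2^j$ closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. Replace a recommendation $(p,\mu)$ by the *pair* $(I,\mu)$, where $I$ is the rightmost level-$J$ interval contained in $[0,p]$. If $p<1/K$, take $I=[0,1/K]$. Let $\nu_t$ be the law of this pair when $\pi\sim w_t$. A bar denotes an average over prices in $I$, as in $\bar r_t(I,\mu)$. We omit $t$ when the period is fixed.

**Deadline grids.** Divide $(0,\bar\mu]$ into $K^2$ equal intervals. Let $G_*$ contain the smallest and largest menu point in each interval that meets $\mathcal M$.

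For a level-$j$ interval $I$, let $\nu_I$ be the measure on $\mathcal M$ given by $\nu_I(\mu)=\sum_{I'\subseteq I}\nu(I',\mu)$. Put $n_j=\lceil2^{j/3}K^2\rceil$. For $i=1,\dots,n_j$, the $i$th quantile of $I$ is the smallest $\mu\in\mathcal M$ with $\nu_I([0,\mu])\ge(i/n_j)\,\nu_I(\mathcal M)$.

Let $G(I)$ consist of these quantiles together with the grid of the parent of $I$. For $I=[0,1]$, use $G_*$ as the parent grid. Since $\sum_{j\ge0}2^{-j/3}<5$,
$$|G(I)|\le12\cdot2^{j/3}K^2. \tag{1}$$

**The chained bonus.** Fix a pair $(I,\mu)$, and let $l$ be the left endpoint of $I$. Let $I_0\supset\dots\supset I_J=I$ be its ancestors, and set $I_{-1}=[0,1]$. Let $a_j\le\mu\le b_j$ be the nearest points of $G(I_j)$ on either side of $\mu$, with $a_j=b_j=\mu$ if $\mu\in G(I_j)$. The brackets $[a_j,b_j]$ shrink as $j$ grows.

Writing $I_j=[u,v]$, define the interpolation
$$\Phi_jf=\frac{v-l}{v-u}f(u)+\frac{l-u}{v-u}f(v),\qquad\Phi_{-1}f=0.$$
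The bonus is
$$\beta(I,\mu)=\sum_{j=0}^J(\Phi_j-\Phi_{j-1})\big[W(\cdot,b_j)-W(\cdot,a_j)\big]. \tag{2}$$
Coarse levels compare few deadlines over a wide price range. Fine levels compare more deadlines, but over a price range so narrow that they are cheaper to estimate.

**Lemma 1.** *Under Assumption 1(a)–(b), every pair $(I,\mu)$ satisfies $\beta\ge-\Lambda/K^2$ and*
$$\bar Q(I,\mu)\le\bar Q(I,a_J)+K\beta+\Lambda/K,\qquad h\bar C(I,a_J)\le h\bar C(I,\mu)+\Lambda/K^2, \tag{3}$$
$$\bar r(I,\mu)\le\bar r(I,a_J)+K\beta+(1+2\Lambda)/K. \tag{4}$$
*Moreover, $\mathbb E_\nu[\beta^+]\le10(1+\Lambda)/K^2$.*

For a policy with current pair $(I,\mu)$, write $\rho_t(\pi)=\bar r_t(I,a_J)$ and $\beta_t(\pi)=\beta_t(I,\mu)$. Its *score* is $S_t(\pi)=\rho_t(\pi)+K\beta_t(\pi)$.

**Algorithm overview (three modes).** Each period uses one of the following modes.

- **Mode 0 (exploitation), with probability $1-1/K$.** Draw $(I,\mu)\sim\nu_t$. Post a uniform price in $I$ with deadline $a_J$.
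- **Mode 1 (profit probe), with probability $1/(2K)$.** Draw a uniform level-$J$ interval $I'$ and a uniform $g\in G(I')$. Post a uniform price in $I'$ with deadline $g$.
- **Mode 2 (surplus probe), with probability $1/(2K)$.** Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j/3}$. Draw a uniform level-$j$ interval $I'$ and a uniform $g\in G(I')$. Post deadline $g$ with a uniform price in the parent of $I'$, or in $[0,1]$ if $j=0$.

For $i=1,2$, let $\mathbf 1_i(I',g)$ indicate that Mode $i$ is used and selects $(I',g)$. Its probability $P_i(I')$ is the same for all $g\in G(I')$.

**Score estimates.** For $I_j=[u,v]$, let $\kappa_j(y)$ equal $0$ for $y<u$, $(v-l)/(v-u)$ for $y\in[u,v]$, and $1$ for $y>v$. Set $\kappa_{-1}=0$, and define
$$\hat S_t(\pi)=\frac{\mathbf 1_1(I,a_J)}{P_1(I)}(p_tB_t-hO_t)+K\sum_{j=0}^J\frac{\mathbf 1_2(I_j,b_j)-\mathbf 1_2(I_j,a_j)}{P_2(I_j)}\,|I_{j-1}|\,(\kappa_j-\kappa_{j-1})(p_t)\,B_t. \tag{5}$$

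**Lemma 2.** *For every $t$ and $\pi$,*
$$|\beta_t(\pi)|\le3,\qquad\mathbb E[\hat S_t(\pi)\mid\mathcal F_t]=S_t(\pi),\qquad|\hat S_t(\pi)|\le240K^5,\qquad\mathbb E[\hat S_t(\pi)^2\mid\mathcal F_t]\le5000K^5.$$

> **Algorithm 1: SCEW.**
>
> **Input:** $\Pi$, $K$, and a block length $H$. Set $\lambda=1/(480K\max\{K^5,H\})$, and divide time into consecutive blocks of $H$ periods.
>
> For $t=1,\dots,T$:
> 1. Set $w_t(\pi)\propto\exp(\lambda\sum_s\hat S_s(\pi))$, where $s$ ranges over the periods in earlier blocks with the same parity as the current block.
> 2. Observe $x_t$, and compute $\nu_t$ and the grids.
> 3. Draw a mode and post its offer.
> 4. When the feedback arrives, compute (5) using the period-$t$ grids.

With $H=\lceil\bar\mu\rceil$, all feedback needed in Step 1 has arrived. The running time is polynomial in $N$, $L$, and $T$.

Below, $c$ and $c'$ denote positive universal constants whose values may change. We write $\langle w,f\rangle=\sum_\pi w(\pi)f(\pi)$.

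**Lemma 3.** *Suppose Assumption 1(a)–(b) holds. Let $\zeta\in(0,1)$ and $\ell=\log(5N/\zeta)$, and suppose*
$$K^7\le T/\ell,\qquad K^2H\le T/\ell. \tag{6}$$
*With probability at least $1-4\zeta/5$, every $\pi\in\Pi$ satisfies*
$$\sum_{t=1}^TS_t(\pi)\le\sum_{t=1}^T\langle w_t,\rho_t\rangle+c(1+\Lambda)\frac TK .$$
*If the first term of (5) is deleted, the same conclusion holds with $\rho_t\equiv0$ and $S_t=K\beta_t$.*

## 5. Regret Analysis

**Theorem 1.** *Suppose Assumption 1 holds. Let $\zeta\in(0,1)$, $\ell=\log(5N/\zeta)$, and $H=\lceil\bar\mu\rceil$. Run SCEW with the largest power of two $K$ satisfying (6), or with $K=1$ if there is none. With probability at least $1-\zeta$,*
$$\mathrm{Regret}_T(\Pi)\le c(1+\Lambda)\Big(T^{6/7}\ell^{1/7}+\sqrt{HT\ell}\Big).$$

*Proof sketch.* By Lemma 1, scores overestimate profits up to $O(1/K)$, and the average bonus also costs $O(1/K)$ per period. Probes cost $O(T/K)$ in total. The second moment $O(K^5)$ permits a learning rate of order $K^{-6}$ when delays are short. Regret is then $O(T/K+K^6\ell)$, which is minimized at $K\asymp(T/\ell)^{1/7}$. □

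**Remark 2.** The bound does not depend on $L$. It also covers changing markets, a direction raised by Bekci (2026). Include $t$ in the context, and apply the theorem to all sequences that switch among policies in $\Pi$ at most $k$ times. This replaces $\log N$ by at most $(k+1)\log(NT)$.

### 5.1. Rate optimality

Call an instance *stationary* if it has no contexts and its customers are i.i.d.

**Theorem 2.** *There are universal constants $c,h_0,T_0>0$ with the following property. Let $T\ge T_0$, let $\mathcal M$ be any menu of $L$ deadlines, and let $h\bar\mu\le h_0$. For every seller policy, some stationary instance with rational customers satisfies Assumption 1 with $\Lambda=0$ and has*
$$\mathbb E[\mathrm{Regret}_T]\ge c\min\Big\{T,\;L^{1/3}T^{2/3},\;T^{6/7}\log^{1/7}\!\big(e+LT^{-4/7}\big)\Big\}.$$
*In this instance, customers are Bayesian learners with no waiting cost who respond at the deadline, and demand is 2-Lipschitz in the price. The bound holds even if the seller observes every response and its time.*

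The hard instances all have an optimal offer in one fixed set of at most $TL$ offers. Taking $L\ge T$ shows that the first term of Theorem 1 is sharp in both $T$ and $N$.

**Corollary 1.** *Let $R^*$ be the minimax expected oracle regret over stationary instances satisfying Assumption 1 with a given $\Lambda$, or over the subclass with rational customers. Under the conditions of Theorem 2, $R^*$ obeys the lower bound stated there, and*
$$R^*\le c'(1+\Lambda)\Big[\min\big\{T,\;L^{1/3}T^{2/3},\;T^{6/7}\log^{1/7}(LT)\big\}+\sqrt{\lceil\bar\mu\rceil T\log(LT)}\Big].$$

For fixed $\Lambda$, $\bar\mu$, and $\epsilon>0$, this gives the following rates.

| Menu size | Minimax regret, up to constants |
|---|---|
| $L\le T^{4/7}$ | $L^{1/3}T^{2/3}$ |
| $L\ge T^{4/7+\epsilon}$ | $\min\{T,\;T^{6/7}\log^{1/7}L\}$ |

Between these ranges, the bounds differ by at most a factor of order $\log^{1/7}T$. For integer menus $\{1,\dots,L\}$ as in Bekci (2026), $\bar\mu$ grows with $L$. The bounds then still match up to logarithms for all $L\le T^{5/7}$.

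## 6. Linear Valuations and the Contextual Oracle

With an unknown demand curve, the oracle policies form a nonparametric class. We now show that the exponent $6/7$ is unchanged when contexts act through a linear valuation index.

**Assumption 2.** The contexts $x_t\in\mathbb R^d$ and an unknown $\theta$ have known norm bounds, and $v_t=x_t^\top\theta\in[0,1]$. For unknown functions $D$ and $C$ on $\mathbb R\times\mathcal M$,
$$Q_t(p,\mu)=D(p-v_t,\mu),\qquad C_t(p,\mu)=C(p-v_t,\mu).$$

(a) (Regularity) $D$ and $hC$ are $\Lambda$-Lipschitz in the offset $\delta=p-v_t$. For every $\delta$, both $\int_\delta^\infty D(y,\mu)\,dy+\Lambda\mu/\bar\mu$ and $hC(\delta,\mu)+\Lambda\mu/\bar\mu$ are nondecreasing in $\mu$.

(b) (Support) For every possible index $v$, the functions $D(\cdot,\mu)$ and $C(\cdot,\mu)$ are constant on $(-\infty,-v]$ and on $[1-v,\infty)$. On the second half-line, $D=0$.

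(c) (Normalization) The acceptance probability $q=D(-1,\bar\mu)$ of a free offer is at least a known $q_{\min}>0$. For every possible index $v$, $\int_0^1D(p-v,\bar\mu)\,dp=qv$.

Part (b) says that the price range covers all valuations. It already implies the identity in (c) up to an additive constant, so that identity plays the role of a zero-mean valuation shock. Contexts may still be adversarial.

**Theorem 3.** *Under Assumption 2, there is a policy with $\mathrm{Regret}_T=\tilde O(T^{6/7})$ with probability $1-O(1/T)$. Here $\tilde O$ hides powers of $\log(LT)$ and dependence on $d$, $\bar\mu$, $\Lambda$, $q_{\min}$, and the norm bounds.*

The policy runs SCEW on the bonus alone, which yields a short list of offers that serves every context. It then tests the list and acts greedily. The instances of Theorem 2 satisfy Assumption 2 with $x_t\equiv1$, $q=1$, and $\Lambda=2$. Hence the exponent cannot be improved when $L\ge T^{4/7}$ and $h\bar\mu\le h_0$.

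## 7. Managerial Implications

**Unprofitable prices can be needed to find a good deadline.** In the hard instances, every price outside $[1/6,3/4]$ loses at least $1/32$ per offer relative to the oracle. Yet a policy that avoids those prices has worst-case regret $\Omega(\min\{T,L^{1/3}T^{2/3}\})$, as shown in Appendix EC.3. Eliminating bad prices can discard the evidence of when customers learn.

**Rational urgency can be tested.** By Proposition 1, a shorter deadline cannot increase the area under a rational population's demand curve above any price. If it raises conversion at every price, the customers are not rational in the sense of Section 3.

## 8. Conclusion

Customer rationality makes fine deadline menus learnable without a timing model. Under our conditions, the cost of learning grows as $L^{1/3}T^{2/3}$ until $L\approx T^{4/7}$, and then stays at $T^{6/7}$ up to logarithms. Open problems include closing the logarithmic gap near this transition, avoiding enumeration of the policy class, and replacing the holding cost with shared capacity.

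# Appendix

## EC.1. Proof of Proposition 1

The conditions are preserved under mixing, so fix one customer. Let $V(p,\mu)$ be her optimal expected payoff. It is nondecreasing in $\mu$, because the set of feasible stopping times grows. Since $Y-Z\le1$ and $Z$ is a supermartingale, $V(1,\mu)$ equals the mean of $Z$ at the first decision time. In particular, it does not depend on $\mu$.

At price $p'$, she can imitate her plan for price $p$. Hence
$$V(p',\mu)\ge V(p,\mu)-(p'-p)Q(p,\mu).$$
Thus $V(\cdot,\mu)$ is convex and Lipschitz, with subgradient $-Q(\cdot,\mu)$. It follows that $Q$ is nonincreasing in $p$ and that $W(p,\mu)=V(p,\mu)-V(1,\mu)$. This proves (a) and (c).

For (b), fix $p$ and let $U_s=\max\{Y_s-p,Z_s\}$. Let $\tau$ and $\tau'$ be her stopping times for deadlines $\mu<\mu'$. Then $\tau\wedge\tau'$ is feasible for $\mu$, $\tau\vee\tau'$ is feasible for $\mu'$, and
$$U_{\tau\wedge\tau'}+U_{\tau\vee\tau'}=U_\tau+U_{\tau'}.$$
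So both are optimal for their respective deadlines. If she uses earliest optimal times, then $\tau\le\tau\wedge\tau'$. If she uses latest optimal times, then $\tau'\ge\tau\vee\tau'$. In either case $\tau\le\tau'$. □

## EC.2. Proofs for the Regret Upper Bound

**Proof of Lemma 1.** Put $\widetilde W(p,\mu)=W(p,\mu)+\Lambda\mu/\bar\mu$. This function is nondecreasing in $\mu$ and takes values in $[0,1+\Lambda]$. Let $\Delta_j=\widetilde W(\cdot,b_j)-\widetilde W(\cdot,a_j)$. The brackets are nested, so
$$\Delta_0\ge\Delta_1\ge\dots\ge\Delta_J\ge0$$
pointwise. Define $\tilde\beta=\sum_j(\Phi_j-\Phi_{j-1})\Delta_j$. For $j\ge0$, the map $\Phi_j$ is positive and preserves constants. Therefore $\tilde\beta=\beta+\Lambda(b_0-a_0)/\bar\mu$. The grid $G_*$ ensures $b_0-a_0\le\bar\mu/K^2$, so
$$\beta\le\tilde\beta\le\beta+\Lambda/K^2. \tag{EC.1}$$

*Optimism.* Summation by parts and $\Phi_Jf=f(l)$ give
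$$\tilde\beta=\Delta_J(l)+\sum_{j<J}\Phi_j(\Delta_j-\Delta_{j+1})\ge\Delta_J(l)\ge\widetilde W(l,\mu)-\widetilde W(l,a_J)\ge0.$$
In particular, $\beta\ge-\Lambda/K^2$. With $l'=l+1/K$,
$$\bar Q(I,\mu)-\bar Q(I,a_J)=K\big[\widetilde W(l,\mu)-\widetilde W(l,a_J)\big]-K\big[\widetilde W(l',\mu)-\widetilde W(l',a_J)\big]\le K\tilde\beta.$$
Together with (EC.1), this proves the first part of (3). The second follows from Assumption 1(b) and $\mu-a_J\le\bar\mu/K^2$.

Prices in $I$ are within $1/K$ of $l$. The average revenue at $\mu$ therefore exceeds that at $a_J$ by at most $lK\tilde\beta+1/K\le K\tilde\beta+1/K$. Adding the holding costs proves (4).

*Average size.* Since $\Phi_{j-1}\Delta_j\ge0$,
$$\beta^+\le\tilde\beta\le\sum_j\Phi_j\Delta_j.$$
Fix a level-$j$ interval $I'=[u,v]$, and consider the pairs with $I_j=I'$. A pair with $\mu\in G(I')$ has $\Delta_j=0$. Any other pair has $\mu$ strictly between consecutive points $a<b$ of $G(I')$, and
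$$\Phi_j\Delta_j\le\big[\widetilde W(u,b)-\widetilde W(u,a)\big]+\big[\widetilde W(v,b)-\widetilde W(v,a)\big].$$
The gap $(a,b)$ has $\nu_{I'}$-mass at most $\nu_{I'}(\mathcal M)/n_j$, since otherwise it would contain a quantile. Summed over gaps, the right-hand side telescopes to at most $2(1+\Lambda)$. Summing over $I'$ gives
$$\mathbb E_\nu[\Phi_j\Delta_j]\le2(1+\Lambda)/n_j.$$
Finally, $\sum_j1/n_j\le5/K^2$. □

**Proof of Lemma 2.** By the definition of $W$,
$$\Phi_jW(\cdot,g)=\int_0^1\kappa_j(y)Q(y,g)\,dy.$$
The function $\kappa_j-\kappa_{j-1}$ has absolute value at most one and vanishes outside $I_{j-1}$. The $j$th term of (2) is thus
$$\int_{I_{j-1}}(\kappa_j-\kappa_{j-1})(y)\,\big[Q(y,b_j)-Q(y,a_j)\big]\,dy.$$
This gives $|\beta|\le\sum_j|I_{j-1}|\le3$. It also gives unbiasedness, because a Mode 2 probe of $I_j$ has a uniform price on $I_{j-1}$, and a Mode 1 probe of $I$ has a uniform price on $I$.

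By (1),
$$P_1(I)\ge\frac1{24K^{13/3}}\ge\frac1{24K^5},\qquad P_2(I_j)\ge\frac1{2K}\cdot\frac{2^{-j/3}}5\cdot\frac{2^{-j}}{12\cdot2^{j/3}K^2}=\frac{2^{-5j/3}}{120K^3}.$$
At most one term of (5) is nonzero. The first term has absolute value at most $24K^5$. Since $|I_{j-1}|\le2^{1-j}$, the level-$j$ term has absolute value at most $240K^42^{2j/3}\le240K^5$. The second moment is at most
$$\frac1{P_1(I)}+\sum_j\frac{2K^2\,4^{1-j}}{P_2(I_j)}\le24K^5+960K^5\sum_j2^{-j/3}\le5000K^5.\qquad\square$$

**Proof of Lemma 3.** Let $\sigma^2=5000K^5$. If $|\eta|\le2\lambda$, then $|\eta\hat S_t|\le1$. Lemma 2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E\big[e^{\eta(\hat S_t(\pi)-S_t(\pi))}\mid\mathcal F_t\big]\le e^{\eta^2\sigma^2}. \tag{EC.2}$$

Fix one parity and index its blocks by $i$. Let $w^i$ be the weights used in block $i$. Let $U_i$ and $\hat U_i$ be the sums of $S_t$ and $\hat S_t$ over that block. The weight update and Cauchy–Schwarz give, for every $\pi$,
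$$\frac1Ne^{\lambda\sum_i\hat U_i(\pi)}\le\prod_i\langle w^i,e^{\lambda\hat U_i}\rangle\le\prod_i\langle w^i,e^{2\lambda U_i}\rangle^{1/2}\;\prod_i\langle w^i,e^{2\lambda(\hat U_i-U_i)}\rangle^{1/2}.$$

Each $w^i$ is fixed before its block begins. By (EC.2), the product $\prod_i\langle w^i,e^{2\lambda(\hat U_i-U_i)}\rangle$ has mean at most $e^{4\lambda^2\sigma^2T}$. It therefore exceeds $e^{4\lambda^2\sigma^2T+\ell}$ with probability at most $e^{-\ell}$.

Likewise, (EC.2) with $\eta=-\lambda$ and a union bound give
$$\sum_i\big(U_i(\pi)-\hat U_i(\pi)\big)\le\lambda\sigma^2T+\ell/\lambda\quad\text{for all }\pi,$$
except with probability $Ne^{-\ell}$. Outside these two failure events,
$$\sum_iU_i(\pi)\le\frac1{2\lambda}\sum_i\log\langle w^i,e^{2\lambda U_i}\rangle+3\lambda\sigma^2T+\frac{3\ell}\lambda. \tag{EC.3}$$

For a given block and policy, put $x=2\lambda\sum_t\rho_t(\pi)$ and $y=2\lambda K\sum_t\beta_t^+(\pi)$, with sums over the block. Then $2\lambda U_i(\pi)\le x+y$ and $|x|+y\le8\lambda KH\le1$. Hence
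$$e^{2\lambda U_i(\pi)}\le e^x+3y\le1+x+x^2+3y.$$
Using $\log(1+z)\le z$ and the last part of Lemma 1,
$$\frac1{2\lambda}\log\langle w^i,e^{2\lambda U_i}\rangle\le\sum_{t\text{ in block }i}\Big(\langle w_t,\rho_t\rangle+2\lambda H+\frac{30(1+\Lambda)}K\Big).$$

Insert this into (EC.3) and add the two parities. The choice of $\lambda$ and (6) give
$$\lambda H\le1/K,\qquad\lambda\sigma^2\le11/K,\qquad\ell/\lambda\le480T/K.$$
This proves the inequality. The failure probability is at most $2(N+1)e^{-\ell}\le4\zeta/5$.

Deleting the first term of (5) leaves an unbiased estimate of $K\beta_t$ with the same bounds, so the same proof gives the last claim. □

**Proof of Theorem 1.** If no $K$ satisfies (6), then $T<H\ell$, and the trivial bound $2T$ suffices.

Otherwise, let $\pi(x_t)=(p,\mu)$ be rounded to $(I,\mu)$. If $p\ge1/K$, every price in $I$ lies in $[p-2/K,p]$. Assumption 1(c)–(d) then gives
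$$r_t(p,\mu)\le\bar r_t(I,\mu)+(2+4\Lambda)/K.$$
If $p<1/K$, the same bound follows from (d), because revenue at $p$ is below $1/K$. By (4),
$$r_t(\pi(x_t))\le S_t(\pi)+(3+6\Lambda)/K.$$

Mode 0 earns $\langle w_t,\rho_t\rangle$ in expectation, and probes have total probability $1/K$. Thus
$$\mathbb E[r_t(p_t,\mu_t)\mid\mathcal F_t]\ge\langle w_t,\rho_t\rangle-2/K.$$
By the Azuma–Hoeffding inequality, with probability at least $1-\zeta/5$,
$$\sum_tr_t(p_t,\mu_t)\ge\sum_t\langle w_t,\rho_t\rangle-2T/K-\sqrt{2T\ell}.$$
Lemma 3 and (6) now give $\mathrm{Regret}_T(\Pi)\le c(1+\Lambda)T/K$. Since $2K$ violates (6),
$$T/K\le2\max\{T^{6/7}\ell^{1/7},\sqrt{HT\ell}\}.\qquad\square$$

## EC.3. Proofs for Rate Optimality

**Proof of Theorem 2.** Perturbing a flat revenue curve is a standard device (Kleinberg and Leighton 2003, Zhang et al. 2024, Bekci 2026). Here the perturbation must appear at one deadline and vanish at the next without ever reducing surplus. We arrange this by placing it in the middle of a small, hidden arrival of information. Fix an integer $K\ge1$, to be chosen last.

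*Step 1: demand curves.* Define
$$Q_0(p)=\begin{cases}1-3p/2,&0\le p\le1/3,\\ 1/(6p),&1/3\le p\le1/2,\\ 2(1-p)/3,&1/2\le p\le1.\end{cases}$$
Its slope lies in $[-3/2,-2/3]$. The revenue $pQ_0(p)$ is at most $1/6$, with equality on $[1/3,1/2]$. It is at most $1/8$ outside $(1/6,3/4)$.

For an interval $P$, let $\operatorname{tent}_P(p)$ be the distance from $p$ to the complement of $P$. We use three perturbations. Each integrates to zero and vanishes at $0$ and $1$.

- Fix a Lipschitz function $f$ with $f\le0$ on $[0,1/6]$, $0\le f(p)\le1/p$ on $[1/6,1]$, and $f(p)=1/p$ on $[1/3,1/2]$. Then $\int_p^1f\ge0$ for all $p$. Set $h_0=1/(8\operatorname{Lip}f)$.
- Let $g=\operatorname{tent}_{[3/4,5/6]}-\operatorname{tent}_{[1/12,1/6]}$. Then $|g|\le1/24$ and $\int_p^1g\ge0$. This integral equals $1/576$ for $p\in[1/6,3/4]$.
- Split $[1/3,1/2]$ into $K$ equal open cells $P_k$. Let $\varphi_k$ be $1/8$ times the difference between the tents of the left and right halves of $P_k$. Its maximum is $1/(192K)$. The integral $\int_p^1\varphi_k$ vanishes outside $P_k$ and has absolute value at most $1/(4608K^2)$.

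Let $n=\min\{K^2,L\}$ and $s=1/(8K^2)$. Form $n$ consecutive groups of $n'=\lfloor L/n\rfloor$ deadline indices, so that $nn'\ge L/2$. Let $z=(z_1,\dots,z_n)$ select one index from each group, and define
$$\chi_z(u)=s\sum_{i=1}^n\big(\mathbf 1\{u\ge z_i\}+\mathbf 1\{u>z_i\}\big)\in[0,1/4].$$
The *base* and *planted* instances have demand
$$Q_z(p,m_u)=Q_0(p)+hm_uf(p)+\chi_z(u)g(p),$$
$$Q_{z,i,k}(p,m_u)=Q_z(p,m_u)+\mathbf 1\{u=z_i\}\varphi_k(p).$$
Each curve falls from $1$ to $0$ with slope in $[-2,-1/6]$, so it is a survival function. On $[1/12,5/6]$ its values lie in $[1/36,71/72]$. For two such values $y$ and $y'$, the Bernoulli relative entropy satisfies
$$\operatorname{kl}(y,y')\le\frac{(y-y')^2}{y'(1-y')}\le74(y-y')^2. \tag{EC.4}$$

*Step 2: the customers are rational.* In every instance, $W(0,m_u)$ does not depend on $u$. Also, $W(p,m_u)$ is nondecreasing in $u$. This is immediate for base instances. In a planted instance, $\chi_z$ rises by at least $s$ when $\varphi_k$ appears and again when it disappears. Each rise adds at least $s/576=1/(4608K^2)$ to surplus on $P_k$, which offsets $\varphi_k$.

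Strassen's (1965) theorem states that a finite sequence of laws on $[0,1]$ with equal means, and with $\mathbb E(X_u-p)^+$ nondecreasing in $u$ for every $p$, is the sequence of marginals of a martingale $(X_u)$. Apply it to our survival functions, for which $\mathbb E(X_u-p)^+=W(p,m_u)$.

Let the customer have decision times $\mathcal M$, with $Y_{m_u}=X_u$ and $Z\equiv0$. Thus $X_u$ is her posterior mean of the valuation $X_L$. Since $(X_u-p)^+$ is a submartingale, her latest optimal stopping time is the deadline. She buys with the prescribed probability, and $C(p,\mu)=\mu$. Assumption 1 holds with $\Lambda=0$, and the purchase indicator is the only informative feedback. We may assume that the seller sees it immediately.

*Step 3: profits.* In a base instance, the offer $(p,m_u)$ earns
$$pQ_0(p)+hm_u\big(pf(p)-1\big)+\chi_z(u)\,p\,g(p).$$
This is at most $1/6$, with equality on $[1/3,1/2]$. Outside $(1/6,3/4)$, it is at most $1/8+1/96=1/6-1/32$.

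In a planted instance, offers outside $P_k\times\{m_{z_i}\}$ earn at most $1/6$. The optimal offer is at the peak of $\varphi_k$, since $p\varphi_k(p)$ decreases along the descending part of $\varphi_k$. It earns at least $1/6+1/(576K)$. In particular, every instance has an optimal offer among the $KL$ combinations of a peak price and a deadline.

Fix a policy, and let $R$ be its largest expected regret over all these instances. Define three counts:

- $N_{u,k}$ is the number of offers in $P_k\times\{m_u\}$.
- $T_i$ is the number of offers with deadline in group $i$.
- $A_i$ is the number of offers with deadline in group $i$ and $g(p)\ne0$.

In every base instance,
$$\sum_i\mathbb E[A_i]\le32R. \tag{EC.5}$$

*Step 4: the hidden offers are hard to find.* Let $\Xi=LK^3/(16T)$. Suppose that
$$\Xi\ge16,\qquad K^2\le T/2,\qquad R\le\tfrac1{128}K^6\log\Xi. \tag{EC.6}$$
Draw $z$ and $k$ uniformly and independently. Let $\mathbb P$ be the joint law of $(z,k)$ and the history under $Q_z$. Let $\mathbb P_i$ be the joint law when the history is instead generated with $z_i$ replaced by the first index of group $i$. Consider the event
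$$E_i=\{N_{z_i,k}>K^2,\;T_i\le8T/n\}.$$

Under $\mathbb P_i$, the history is independent of $(z_i,k)$. When $T_i\le8T/n$, at most $8T/(nK^2)$ of the $n'K$ possible values of $(z_i,k)$ have a count above $K^2$. Hence $\mathbb P_i(E_i)\le1/\Xi$.

Changing $z_i$ alters demand only on offers counted by $A_i$, and by at most $2s/24=1/(96K^2)$. The chain rule and (EC.4) give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le K^{-4}\,\mathbb E[A_i].$$
If $n=L$, the groups are singletons and this divergence is zero. Otherwise $n=K^2$. In both cases, (EC.5) bounds its average over $i$ by $32R/K^6$.

The data-processing inequality gives
$$\mathbb P(E_i)\log\Xi\le\log2+\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i).$$
By (EC.6), the average of $\mathbb P(E_i)$ over $i$ is at most $1/2$. In every history, at most $n/8$ groups have $T_i>8T/n$. Therefore
$$\frac1n\sum_i\mathbb P(N_{z_i,k}>K^2)\le\frac58. \tag{EC.7}$$

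*Step 5: planting.* Fix $(z,i,k)$. Halt the policy if it is about to post its $(K^2+1)$st offer in $P_k\times\{m_{z_i}\}$. The halting event is $\{N_{z_i,k}>K^2\}$. By (EC.4), the halted histories under $Q_z$ and $Q_{z,i,k}$ have relative entropy at most
$$74K^2/(192K)^2<1/32.$$
By Pinsker's inequality, the two halting probabilities differ by at most $1/8$. With (EC.7), the event $N_{z_i,k}\le K^2$ has average probability at least $1/4$ over the planted instances. Thus
$$R\ge\frac14\cdot\frac{T-K^2}{576K}\ge\frac T{4608K}.$$
We have shown that, whenever $\Xi\ge16$ and $K^2\le T/2$,
$$R\ge\min\Big\{\frac{K^6\log\Xi}{128},\;\frac T{4608K}\Big\}. \tag{EC.8}$$

*Step 6: choice of $K$.* Let $y=LT^{-4/7}$ and $\Gamma=\log(e+y)\ge1$. Choose
$$K=\Big\lceil7\max\big\{(T/L)^{1/3},(T/\Gamma)^{1/7}\big\}\Big\rceil.$$
Then $K\le8T^{1/3}$, so $K^2\le T/2$ for $T\ge T_0:=2^{21}$. Also,
$$\Xi\ge16\max\{1,y/\Gamma\}\ge(e+y)/\Gamma\ge\sqrt{e+y}.$$
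Hence $\Xi\ge16$ and $K^6\log\Xi\ge K^6\Gamma/2\ge T/(2K)$. By (EC.8), $R\ge T/(4608K)$. The theorem follows from
$$K\le8\max\{1,(T/L)^{1/3},(T/\Gamma)^{1/7}\}.\qquad\square$$

**Policies that avoid unprofitable prices.** If a policy posts only prices in $[1/6,3/4]$, then every $A_i$ is zero. The third condition in (EC.6) is then unnecessary. Taking $K=\lceil7(T/L)^{1/3}\rceil$ gives the bound stated in Section 7.

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, rounding a price down by at most $\varepsilon$ loses at most $(1+2\Lambda)\varepsilon$, by Assumption 1(c)–(d).

First, apply Theorem 1 with $\zeta=1/T$ to the $(T+1)L$ constant offers whose prices are multiples of $1/T$. This gives the $T^{6/7}$ bound with the stated delay term.

Second, for $L\le T$, use as arms the offers whose prices are multiples of $1/\lceil(T/L)^{1/3}\rceil$. Zimmert and Seldin (2020) give a bandit algorithm with expected regret $O(\sqrt{kT}+\sqrt{\Delta\log k})$ for $k$ arms, bounded losses fixed in advance, and total delay $\Delta$. Stationary outcomes can be drawn in advance, and every observation can be delayed by exactly $\lceil\bar\mu\rceil$ periods. Here $k=O(L^{2/3}T^{1/3})$ and $\Delta\le\lceil\bar\mu\rceil T$. This gives the $L^{1/3}T^{2/3}$ bound with the stated delay term.

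The bound $2T$ is trivial. □

## EC.4. Details for Linear Valuations

**Proof of Theorem 3.** Let $K$ be the largest power of two with $K^7\le T$, and let $[y]$ denote clipping to $[0,1]$. Call an offer *exploratory* if its outcome is used below. After each one, the seller posts arbitrary offers until its feedback arrives. Each exploratory offer thus accounts for $O(1+\bar\mu)$ regret. For the analysis, extend the customer sequence beyond $T$ if necessary.

*Step 1: the valuation index.* We use the uniform-price regression and uncertainty gate of Tullii et al. (2024) and Bekci (2026).

First post $(0,\bar\mu)$ to $\tilde O(K^2)$ customers. With probability $1-1/T$, this gives an estimate $\hat q\ge q_{\min}$ within $q_{\min}/(2K)$ of $q$.

A uniform price on $[0,1]$ with deadline $\bar\mu$ gives $\mathbb E[B_t\mid\mathcal F_t]=x_t^\top(q\theta)$. Let $\hat\vartheta$ be the ridge estimate from such offers, with design matrix $V=I_d+\sum_sx_sx_s^\top$. We use two consequences of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11):

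- With probability $1-1/T$, at all times and for all $x$, $|x^\top(\hat\vartheta-q\theta)|\le\gamma\|x\|_{V^{-1}}$, for a known $\gamma=O(\sqrt{d\log T})$ with $\gamma\ge1$.
- For $\eta\le1$, at most $O(d\eta^{-2}\log T)$ added contexts have $\|x\|_{V^{-1}}>\eta$ when they are added.

Set $\eta=q_{\min}/(2K\gamma)$. Whenever $\|x_t\|_{V^{-1}}>\eta$, interrupt the steps below and make a uniform-price offer. This happens $\tilde O(K^2)$ times. For every other customer, put
$$\hat v_t=[x_t^\top\hat\vartheta/\hat q],\qquad e_t=\hat v_t-v_t.$$
Then $|e_t|\le1$ always. With probability $1-2/T$, all these errors satisfy $|e_t|\le1/K$.

*Step 2: a short list of offers.* Implement a *virtual price* $z\in[0,1]$ by posting $[\hat v_t+4z-2]$. By Assumption 2(b), clipping does not change the mean response. Virtual demand is therefore $D(4z-2+e_t,\mu)$, and virtual open time is $C(4z-2+e_t,\mu)$. Virtual surplus is
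$$\frac14\int_{4z-2+e_t}^\infty D(y,\mu)\,dy.$$
Hence Assumption 1(a)–(b) holds for virtual prices, whatever the value of $e_t$.

Run SCEW with the first term of (5) deleted. Use one policy for each of the $KL$ pairs $(I,\mu)$. Take $H=1$, $\zeta=1/T$, $\ell=\log(5KLT)$, and $n=\lceil K^7\ell\rceil$ virtual rounds. A Mode 0 round needs no feedback, so skip it and keep the current customer for the next virtual round. Only probes are posted. By a Chernoff bound, there are $\tilde O(K^6)$ of them with probability $1-1/T$.

By Lemma 3, with probability at least $1-1/T$, every pair satisfies
$$\frac1n\sum_{t=1}^n\big(\beta_t(I,\mu)+\Lambda/K^2\big)\le\frac{c(1+\Lambda)}{K^2}.$$
The summands are nonnegative by Lemma 1. For each pair, at least half of the virtual rounds therefore have $\beta_t(I,\mu)=O(K^{-2})$.

Draw $\lceil\log_2(KLT)\rceil$ virtual rounds independently and uniformly. With probability $1-1/T$, the sample contains such a round for every pair. Let $\mathcal S$ consist of all $(I,g)$ with $I$ at level $J$ and $g\in G_t(I)$ for a sampled round $t$. By (1), $|\mathcal S|=\tilde O(K^{10/3})$.

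Write $\delta_I=4l-2$, where $l$ is the left endpoint of $I$. Combine (3) with the Lipschitz condition and $|e_t|\le1/K$. For every $\delta\in[-2,2]$ and $\mu\in\mathcal M$, some $(I,g)\in\mathcal S$ then satisfies
$$|\delta_I-\delta|\le4/K,\qquad D(\delta_I,g)\ge D(\delta,\mu)-O(1/K),\qquad hC(\delta_I,g)\le hC(\delta,\mu)+O(1/K). \tag{EC.9}$$

*Step 3: testing the list.* For each $(I,g)\in\mathcal S$, post $([\hat v_t+\delta_I],g)$ to $\tilde O(K^2)$ customers. Let $\hat D(I,g)$ and $\hat C(I,g)$ be the sample means of purchase and open time. By the Azuma–Hoeffding inequality and the Lipschitz condition, with probability $1-O(1/T)$, every element of $\mathcal S$ satisfies
$$|\hat D(I,g)-D(\delta_I,g)|+h|\hat C(I,g)-C(\delta_I,g)|=O(1/K).$$
This step uses $\tilde O(K^{16/3})$ offers.

*Step 4: exploitation.* To each remaining customer, post the offer $([\hat v_t+\delta_I],g)$ that maximizes
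$$[\hat v_t+\delta_I]\,\hat D(I,g)-h\hat C(I,g)$$
over $\mathcal S$. These estimated profits are uniformly within $O(1/K)$ of the true ones. For any offer $(p,\mu)$, apply (EC.9) with $\delta=p-v_t$. The resulting element of $\mathcal S$ has a price within $5/K$ of $p$, so its profit is at least $r_t(p,\mu)-O(1/K)$. Each such period therefore has oracle regret $O(1/K)$.

With probability $1-O(1/T)$, total regret is $\tilde O(K^6+T/K)=\tilde O(T^{6/7})$. □
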